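# Finite-Sum DR-Submodular Maximization with $\tilde O(d(N+N^{4/5}\epsilon^{-2/5}))$ Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone DR-submodular average of $N$ smooth functions over a convex set in $\mathbb R^d_+$, where an oracle call returns the value of one component. Lian, Wang, Xu and Zhao reach expected value $(1-e^{-1}-\epsilon^2)\mathrm{OPT}-\epsilon$ with $O(N^{2/3}d\epsilon^{-2})$ calls. We introduce a penalized continuous greedy framework and derive two algorithms from it. Under the same assumptions, **DF-PCG** reaches $(1-e^{-1})\mathrm{OPT}-\epsilon$ with $\tilde O(d(N+N^{4/5}\epsilon^{-2/5}))$ expected calls. When every component is DR-submodular, **LA-PCG** needs only $\tilde O(d(N+N^{2/3}\epsilon^{-1/3}))$. We also show that the additive term $dN$ in the first bound is necessary up to a logarithm.

**Keywords:** DR-submodular optimization, finite sums, zeroth-order methods, variance reduction, oracle complexity

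## 1. Introduction

Diminishing returns (DR) occur in budget allocation, data summarization and experimental design. Continuous DR-submodular functions are a standard model for them (Bian et al., 2017). The objective is often an average over a data set, which leads to the problem

$$\mathrm{OPT}=\max_{x\in\mathcal X}f(x),\qquad f(x)=\frac1N\sum_{t=1}^Nf_t(x).$$

Here $\mathcal X\subset\mathbb R^d_+$ is compact and convex, with $\|x\|\le R$ on $\mathcal X$. Each $f_t$ is $L$-smooth, and $f$ is non-negative, non-decreasing and DR-submodular. An oracle call returns one exact value $f_t(x)$, at a point that need not be feasible. We count the calls needed to find $x_{\rm out}\in\mathcal X$ with

$$\mathbb E f(x_{\rm out})\ge(1-e^{-1})\mathrm{OPT}-\epsilon.\tag{1}$$

Write $\kappa=\max\{1,LR^2/\epsilon\}$. The notation $\tilde O$ hides powers of $\log(2d\kappa)$.

Lian et al. (2024a, Theorem 12 and Corollary 13) treat this problem by variance-reduced ascent on an auxiliary function. They use $O(N^{2/3}d\epsilon^{-2})$ calls and lose $\epsilon^2$ in the ratio. There are two obstacles to a lower count. A full gradient costs about $dN$ calls, and the usual analyses convert the error of any cheaper estimate directly into additive loss.

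We use three devices against these obstacles. First, an online learner chooses the directions $v$ of continuous greedy and pays a penalty of roughly $\sum_j\sqrt{\epsilon\,\partial_jf}\,v_j^{3/2}$. The overlap between the iterate and the optimum makes this penalty almost free, and the amount paid becomes a budget that absorbs estimation errors.

Second, partial derivatives only decrease along the trajectory. The error of a stored derivative therefore has a known sign, and bisection can sample it in proportion to its size.

Third, when only the average is DR-submodular, we postpone long moves of little value to the end of an epoch. They then add no variance to estimates built from single components.

### 1.1 Contributions

- Under the assumptions of Lian et al. (2024a, Theorem 12), we attain (1) with
$$\tilde O\Big(d\big(N+\min\{N^{4/5}\kappa^{2/5},\,N\kappa^{1/3}\}\big)\Big)$$
expected calls (Theorem 12 and Corollary 13). No bound on the size of the gradients is needed.
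- If every $f_t$ is DR-submodular, the count falls to $\tilde O(d(N+N^{2/3}\kappa^{1/3}))$ (Theorem 9).
- In the first setting, $\Omega(dN/\log d)$ calls are necessary (Proposition 14). Our bound is thus optimal up to logarithms when $\kappa\le\sqrt N$.

| Algorithm | Extra assumption | Ratio | Oracle calls |
|---|---|---|---|
| CG-ZOSA (Lian et al., 2024a) | none | $1-e^{-1}-\epsilon^2$ | $O(d(N+N^{2/3}\epsilon^{-2}))$ |
| RG-ZOSA (Lian et al., 2024a) | Lipschitz $f_t$ | $1-e^{-1}-\epsilon^2/d$ | $O(N+dN^{2/3}\epsilon^{-2})$ |
| Boosted ascent† (Zhang et al., 2022) | Lipschitz $f_t$ | $1-e^{-1}$ | $O(d\epsilon^{-2})$ |
| Continuous greedy† (Bian et al., 2017) | none | $1-e^{-1}$ | $O(dN\epsilon^{-1})$ |
| SPIDER-CG† (Lian et al., 2024b) | none | $1-e^{-1}$ | $O(d(N+N^{1/2}\epsilon^{-1}))$ |
| **DF-PCG** (Theorem 12) | none | $1-e^{-1}$ | $\tilde O(d(N+N^{4/5}\epsilon^{-2/5}))$ |
| **LA-PCG** (Theorem 9) | DR-submodular $f_t$ | $1-e^{-1}$ | $\tilde O(d(N+N^{2/3}\epsilon^{-1/3}))$ |

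*Table 1: Calls needed for additive error $\epsilon$. The ZOSA rows include the cost of the first outer iteration. A dagger marks a routine adaptation of a first-order method to finite sums and function values. The third row uses the two-point estimator of Shamir (2017). Its constant depends on the Lipschitz constant, and it is the smallest entry when $N\gg\epsilon^{-2}$.*

The improvement concerns oracle calls. Our algorithms solve $\tilde O(d^4\kappa^4)$ explicit strongly concave subproblems over $\mathcal X$, which is more than the iteration counts of the ZOSA methods.

### 1.2 Related Work

**Stochastic and finite-sum submodular maximization.** Continuous greedy was developed for multilinear extensions (Calinescu et al., 2011) and extended to DR-submodular functions by Bian et al. (2017). Hassani et al. (2020), Zhang et al. (2022) and Lian et al. (2024b) reach the ratio $1-e^{-1}$ with $O(\epsilon^{-2})$ stochastic gradients. For sums of set functions, sparsification reduces the number of components (Rafiey and Yoshida, 2022; Bao et al., 2026).

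For comparison, solving concave finite sums to accuracy $\epsilon$ requires $\Omega(\sqrt{N\kappa})$ component gradients in high dimension (Woodworth and Srebro, 2016). Our smaller exponents of $\kappa$ rely on diminishing returns and on the factor $1-e^{-1}$ in (1).

**Zeroth-order methods.** Chen et al. (2020) and Pedramfar et al. (2023) give value-oracle versions of continuous greedy whose stochastic oracle complexity grows like $\epsilon^{-5}$. Pedramfar and Aggarwal (2024) give general reductions to online linear optimization. The closest work is Lian et al. (2024a), whose model we adopt.

**Techniques.** We borrow the following ideas.

- A single online learner chooses the increments of a path in Cutkosky et al. (2023).
- Our regret bound is the standard one for optimistic regularized learning (Rakhlin and Sridharan, 2013) with a log-barrier (Wei and Luo, 2018).
- Overlap with the optimum sharpens greedy analyses in Conforti and Cornuéjols (1984) and Feldman et al. (2011).
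- Stored marginals serve as upper bounds in the lazy greedy method (Minoux, 1978).
- Our estimators use snapshots (Johnson and Zhang, 2013), sign perturbations (Spall, 1992) and Poisson thinning (Lewis and Shedler, 1979). Bierkens et al. (2019) combine thinning with control variates for sampling.

### 1.3 Application Examples

**Budget allocation.** Customer $t$ is reached with probability $f_t(x)=1-\prod_j(1-p_{tj})^{x_j}$, where $0\le p_{tj}<1$. Every component is smooth and DR-submodular, so Theorem 9 applies.

**Quadratic programming with noisy data.** Let $f_t(x)=\frac12x^\top Q_tx+c_t^\top x$, where the mean of the symmetric matrices $Q_t$ is entrywise non-positive. Individual matrices may have positive entries. Theorem 12 applies whenever $f$ is non-decreasing on the region $\mathcal D$ defined below.

### 1.4 Organization

Section 2 gives the notation, the estimators and the framework. Section 3 analyzes the framework, and Section 4 develops the two algorithms. Section 5 proves the lower bound, and Section 6 concludes.

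## 2. Preliminaries

### 2.1 Notations and Definitions

The norm $\|\cdot\|$ is Euclidean. Vector inequalities, $\wedge$ and $\vee$ are coordinatewise. The vector $v|_J$ agrees with $v$ on $J\subseteq[d]$ and is zero elsewhere. We fix an optimal solution $x^*$.

A differentiable function is *DR-submodular* if $\nabla f(x)\ge\nabla f(y)$ whenever $x\le y$. For $x\le y$ and $w\ge0$, integration gives

$$\langle\nabla f(x+w),w\rangle\le f(x+w)-f(x)\le\langle\nabla f(x),w\rangle,\qquad f(y+w)-f(y)\le f(x+w)-f(x).\tag{2}$$

All points used below lie in $\mathcal D=\{x\ge0:\|x\|\le3R\}$.

**Assumption 1.** On $\mathcal D$, each $f_t$ has an $L$-Lipschitz gradient, and $f$ is non-negative, non-decreasing and DR-submodular.

**Assumption 2.** Each $f_t$ is DR-submodular on $\mathcal D$.

Assumption 1 holds throughout. Assumption 2 is used only in Section 4.1.

Replacing $f_t(x)$ by $f_t(Rx)/(LR^2)$, we take $L=R=1$. The free parameters are an accuracy $0<\eta\le2^{-10}$, an integer $n\in[16,1/\eta]$ and a number $\delta\in[\eta,1]$. Put

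$$\iota=\eta^2/d,\qquad \ell=\ln(2/\iota)\ge14,\qquad\theta=1+2/n,\qquad\rho=4/\sqrt n.$$

Let $T$ be the least multiple of $n$ with $T\ge d^4\ell^3/\eta^4$. Set $h=1/T$ and $u=h^2$. Then $\log T=O(\ell)$ and

$$2h\le\iota^2\le\iota/n,\qquad128\,d^4\ell^3h\le\eta^2.\tag{3}$$

From now on, constants in $O(\cdot)$ are absolute.

### 2.2 Zeroth-order Gradient Estimation

Define $g^t_j(x)=(f_t(x+ue_j)-f_t(x))/u$ and $g=\frac1N\sum_tg^t$. Smoothness and (2) give

$$\|g^t(x)-\nabla f_t(x)\|\le\iota/2,\qquad0\le g(y)\le g(x)\le\nabla f(x)\quad(x\le y).\tag{4}$$

In particular, $\|g^t(x)-g^t(y)\|\le\|x-y\|+\iota$. Smoothness also gives

$$\big|u^{-1}(f_t(x+uw)-f_t(x))-\langle g^t(x),w\rangle\big|\le ud\qquad(w\in[0,1]^d).\tag{5}$$

The next two lemmas are proved in Appendix A.

**Lemma 1 (sign sample).** *Let $0\le y'\le y$, $\|y\|\le1$ and $\Delta=\|y-y'\|+\iota$. Four oracle calls produce a random vector $\mathcal E(y,y')$ with*
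$$\|\mathcal E(y,y')\|_\infty\le\ell\Delta,\qquad\|\mathbb E\,\mathcal E(y,y')-(g(y)-g(y'))\|\le\eta.$$

**Lemma 2 (sampling decreases).** *Let $F$ be $1$-smooth and DR-submodular, with forward-difference gradient $g^F$. Let $y\le y'$, $\bar\omega=8d\ell/\eta^2$ and $\omega\in[0,\bar\omega]^d$. Define*
$$m_j=\omega_j\big(g^F_j(y)-g^F_j(y')\big),\qquad\Phi(z)=\frac{\bar\omega}{u}\big(F(z+u\omega/\bar\omega)-F(z)\big),\qquad\lambda=2\big(\Phi(y)-\Phi(y')+h\big).$$
*Then $0<\lambda\le3(\|m\|_1+h)$. Independent Poisson variables with means $m_1,\dots,m_d$ can be generated from a $\mathrm{Poisson}(\lambda)$ number of trials, each using $O(\ell)$ values of $F$.*

### 2.3 Penalized Continuous Greedy Framework

Divide the steps $0,\dots,T-1$ into $n$ *epochs* of equal length, and put $a_k=h(1-h)^{T-1-k}\in[h/e,h]$. The framework has a look-ahead mode LA and a deferral mode DF. In mode DF we require $\delta\le\rho$.

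**Algorithm 1: Penalized Continuous Greedy (PCG)**

Start from $x_0=y_0=\Theta_0=0$, $\mu_0=\nu_0=\iota\mathbf 1$, $A_0=\iota^2\mathbf 1$ and $S_0=\eta$. For $k=0,\dots,T-1$:

1. For each $j$, set $\gamma_j\leftarrow g_j(y_k)$ if $k=0$ or if $A_{kj}$ has at least doubled since $\gamma_j$ was last set. Set $\tilde g_j\leftarrow g_j(y_k)$ if $k=0$ or if $\mu_{kj}$ has grown by a factor of at least $1+1/n$ since $\tilde g_j$ was last set. Call the resulting vectors $\gamma_k$ and $\tilde g_k$.
2. Put $W_k=2^{\lfloor\log_2(S_k/\eta)\rfloor}\eta/(4d\ell)$ and
$$\Psi_k(v)=W_k\sum_j\ln\frac{1+\iota}{v_j+\iota}+\frac\eta2\|v\|^2,\qquad v_k=\arg\max_{v\in\mathcal X}\big\{\langle\Theta_k+a_kg(0),v\rangle-\Psi_k(v)\big\}.$$
Write $\bar v_k=v_k+\iota\mathbf 1$.
3. Let $M_k=\{j:\eta v_{kj}\ge\delta^2\gamma_{kj}\}$ and $E_k=[d]\setminus M_k$.
   - In mode LA, let $P_k=[d]$ and $H_k=\emptyset$.
   - In mode DF, let $P_k=M_k$ and $H_k=\{j:\eta v_{kj}\ge\rho^2\gamma_{kj}\}$.
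4. Let $F_k=\{j\in H_k:v_{kj}>\nu_{kj}/\rho\}$ and $w_k=v_k-v_k|_{H_k\setminus F_k}$. Define the penalty
$$p_{kj}=\begin{cases}\eta v_{kj}/\rho,&j\in F_k,\\ \min\{\eta v_{kj}/\delta,\ \sqrt{\eta\gamma_{kj}v_{kj}}\},&j\notin F_k.\end{cases}$$
5. Draw an estimate $\hat g_k$ of $g(y_k)$, using (12) on $P_k$ and (16) elsewhere.
6. Update
$$\begin{aligned}x_{k+1}&=x_k+hv_k,&\Theta_{k+1}&=\Theta_k+a_k\hat g_k-hp_k,&S_{k+1}&=S_k+h\langle p_k,v_k\rangle,\\ \mu_{k+1}&=\mu_k+h\bar v_k|_{P_k},&\nu_{k+1}&=\nu_k+hv_k|_{H_k},&A_{k+1}&=A_k+h(x_k+\iota\mathbf 1).\end{aligned}$$
Set $y_{k+1}=x_{k+1}$ if step $k$ ends an epoch, and $y_{k+1}=y_k+hw_k$ otherwise.

Return $x_T$.

The output is the average of the $v_k$, so it is feasible. Derivatives are taken along the non-decreasing path $y_k\le x_k$, on which moves in the coordinates $H_k\setminus F_k$ are deferred. The number $S_k$ is the error budget.

By (4), $\gamma_k\ge g(y_k)$ and $\tilde g_k\ge g(y_k)$. The definitions give $0\le p_k\le v_k$ and

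$$p_{kj}\ge\delta g_j(y_k)\ \ (j\in M_k),\qquad p_{kj}=\eta v_{kj}/\delta\ \ (j\in E_k).\tag{6}$$

In mode DF they also give

$$p_{kj}\ge\rho g_j(y_k)\ \ (j\in H_k),\qquad p_k\ge\eta w_k/\rho.\tag{7}$$

A *stage* is a maximal interval of steps on which $W_k$ is constant. Since $\eta\le S_k\le2$, there are at most $\ell$ stages. Moreover, $S_k/(8d\ell)\le W_k\le S_k/(4d\ell)$.

A *period* of coordinate $j$ begins when $\tilde g_j$ is set and ends just before it is next set. If step $k$ lies in a period beginning at step $r$, then (3) gives

$$\mu_{k+1,j}\le(1+1/n)\mu_{rj}+2h\le\theta\mu_{rj}.\tag{8}$$

We have $\mu_{kj}\le2$ and $A_{kj}\le3$. Each coordinate therefore has $O(n\ell)$ periods and $O(\ell)$ settings of $\gamma_j$. Line 1 uses $O(dNn\ell)$ calls in total.

## 3. Approximation Analysis of the Framework

We will use summation by parts in the following form, valid for any two vector sequences:

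$$\sum_{i=1}^k\langle z_i,G_{i-1}-G_i\rangle=\langle z_0,G_0-G_k\rangle+\sum_{i<k}\langle z_{i+1}-z_i,G_i-G_k\rangle.\tag{9}$$

Define the overlap $\mathrm{Ov}=\sum_ka_k\langle g(y_k),y_k\wedge x^*\rangle$. Lemmas 3 and 4 hold for every realization of the estimates.

**Lemma 3.** *We have*
$$(1-e^{-1})\mathrm{OPT}-f(x_T)\le\sum_ka_k\langle g(y_k),x^*-v_k\rangle-\mathrm{Ov}+S_T/16+\eta.$$

**Proof.** Monotonicity, (2) and (4) give
$$\mathrm{OPT}\le f(y_k\vee x^*)\le f(y_k)+\langle g(y_k),x^*-y_k\wedge x^*\rangle+\iota.$$
Let $z_k=y_{k+1}-y_k-hw_k\ge0$, which vanishes unless step $k$ ends an epoch. Apply smoothness to the move $hw_k$ and (2) to the move $z_k$:
$$f(y_{k+1})\ge f(y_k)+h\langle g(y_k),w_k\rangle-h^2/2+\langle g(y_{k+1}),z_k\rangle.$$
Hence
$$\begin{aligned}\mathrm{OPT}-f(y_{k+1})\le{}&(1-h)(\mathrm{OPT}-f(y_k))+h\langle g(y_k),x^*-y_k\wedge x^*-w_k\rangle\\&-\langle g(y_{k+1}),z_k\rangle+h\eta.\end{aligned}$$

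Let $k^+$ be the least multiple of $T/n$ greater than $k$. Unroll the recursion, using $0\le f(0)\le\mathrm{OPT}$, $y_T=x_T$ and the fact that $a_k$ increases with $k$. This gives the claim with $S_T/16$ replaced by
$$\mathrm{Del}=\sum_ka_k\langle g(y_k)-g(y_{k^+}),v_k-w_k\rangle.$$

In mode LA, $\mathrm{Del}=0$. In mode DF, we have $v_k-w_k\le\nu_k/\rho$, the sequence $\nu_k$ is non-decreasing, and an epoch has $T/n$ steps. Write $g(y_k)-g(y_{k^+})$ as a sum of one-step decreases and apply (9) and (7):
$$\mathrm{Del}\le\frac1{n\rho}\sum_{i=1}^T\langle\nu_i,g(y_{i-1})-g(y_i)\rangle\le\frac1{n\rho}\Big(\eta+h\sum_k\langle v_k|_{H_k},g(y_k)\rangle\Big)\le\frac{S_T}{n\rho^2}=\frac{S_T}{16}.\quad∎$$

The next lemma shows that the overlap pays for the penalty.

**Lemma 4.** *We have $h\sum_k\langle p_k,x^*-v_k/2\rangle\le\mathrm{Ov}+19\eta\ell$.*

**Proof.** Fix a coordinate $j$ and omit its index. Write $c=x^*_j$, $G_k=g_j(y_k)$ and
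$$\alpha_k=x_k+\iota,\qquad\beta_k=\min\{x_k,c\}+\iota,\qquad\gamma_k'=\min\{\gamma_k,1/\eta\}.$$
The deferred mass satisfies $x_k-y_k\le\nu_k/(n\rho)\le\alpha_k/16$. Thus $\beta_k\le2(\min\{y_k,c\}+\iota)$.

*Stored and current derivatives.* Put $A'_k=\iota^2+h\sum_{i<k}\beta_i$. If $\gamma_k$ was set at step $r\le k$, then $A_{k+1}\le2A_r+2h\le3A_r$. The ratio $\beta_i/\alpha_i$ is non-increasing and at most $1$, so
$$A'_{k+1}-A'_r\le\frac{\beta_r}{\alpha_r}(A_{k+1}-A_r)\le2\frac{\beta_r}{\alpha_r}A_r\le2A'_r.$$

For $s\in(0,1/\eta)$, the set $\{i:\gamma'_i>s\}$ is empty or has the form $\{0,\dots,k\}$. In the latter case, $G_i>s$ for all $i\le r$, with $r$ as above. Therefore
$$h\sum_{i:\gamma'_i>s}\beta_i\le3\iota^2+3h\sum_{i:G_i>s}\beta_i.$$
Integrating over $s$ and using $6h\le17a_k$ yields

$$h\sum_k\gamma'_k\beta_k\le\frac{3\iota^2}\eta+3h\sum_k\min\{G_k,1/\eta\}\beta_k\le17\sum_ka_kG_k\min\{y_k,c\}+\frac{9\iota}\eta.\tag{10}$$

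*Steps with $j\notin F_k$.* Only steps with $v_k<2c$ contribute positively. Since $p_k\le v_k\le1$, we have $p_k\le\sqrt{\eta\gamma'_kv_k}$. On these steps,
$$p_k(c-v_k/2)\le\frac{\gamma'_k\beta_k}{17}+\frac{17}4\eta c^2\frac{v_k}{\beta_k},\qquad\frac{v_k}{\beta_k}\le\frac{v_k}{\alpha_k}+2.$$
Because $hv_k\le\alpha_k$, we have $h\sum_kv_k/\alpha_k\le2\ln(\alpha_T/\alpha_0)\le2\ell$. By (10), these steps contribute at most
$$\sum_ka_kG_k\min\{y_k,c\}+\iota/\eta+17\eta\ell c^2.$$

*Steps with $j\in F_k$.* Each such step multiplies $\nu_k$ by at least $1+h/\rho$. Since $\iota\le\nu_k\le2$, there are at most $2\ell\rho/h$ of them. On each, $p_k(c-v_k/2)\le\eta c^2/(2\rho)$. Their total contribution is at most $\eta\ell c^2$.

Sum over $j$ and use $\|x^*\|\le1$ and $d\iota/\eta=\eta$. ∎

Let $\mathbb E_k$ denote expectation given $\hat g_0,\dots,\hat g_{k-1}$. We call the estimates *admissible* if $\hat g_k=b_k+\zeta_k/h$, where
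$$g(y_k)\le b_k\le g(0),\qquad\bar v_{kj}\zeta_{kj}\le W_k/2\ \text{ for all }j,\qquad\|\mathbb E_k\hat g_k-g(y_k)\|\le\eta.$$
Their accumulated noise is $V=\sum_{k,j}(\bar v_{kj}\zeta_{kj})^2/W_k$.

**Lemma 5.** *For admissible estimates,*
$$\mathbb Ef(x_T)\ge(1-e^{-1})\mathrm{OPT}-20\eta\ell-\mathbb E\big[V-\tfrac3{16}S_T\big].$$

**Proof.** Let $U_k=\max_{v\in\mathcal X}\{\langle\Theta_k,v\rangle-\Psi_k(v)\}$, and let $D_k$ be the Bregman divergence of $\Psi_k$. On $\mathcal X$ we have $0\le\Psi_k\le\Psi_{k+1}$. The optimality condition for $v_k$ gives
$$U_{k+1}\le U_k+\langle\Theta_{k+1}-\Theta_k,v_k\rangle+\max_{v\in\mathcal X}\Big\{\Big\langle\frac{a_k}h\zeta_k+z_k,v-v_k\Big\rangle-D_k(v,v_k)\Big\},$$
where $z_k=a_k(b_k-g(0))-hp_k$ has norm at most $3h$.

Paired with the quadratic part of $D_k$, the vector $z_k$ contributes at most $9h^2/(2\eta)$. For the logarithmic part, use
$$\sup_{s>-1}\{bs-s+\ln(1+s)\}=-b-\ln(1-b)\le b^2\qquad(b\le1/2),$$
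with $s=(v_j-v_{kj})/\bar v_{kj}$ and $b=a_k\bar v_{kj}\zeta_{kj}/(hW_k)$. Thus $\zeta_k$ contributes at most $\sum_j(\bar v_{kj}\zeta_{kj})^2/W_k$.

Finally, $U_0\le0$ and $U_T\ge\langle\Theta_T,x^*\rangle-S_T/4-\eta/2$. Summing over $k$ gives

$$\sum_k\langle a_k\hat g_k-hp_k,x^*-v_k\rangle\le S_T/4+2\eta+V.\tag{11}$$

In expectation, replacing $\hat g_k$ by $g(y_k)$ in (11) costs at most $2\eta$. Lemma 4 gives
$$h\sum_k\langle p_k,x^*-v_k\rangle\le\mathrm{Ov}+19\eta\ell-(S_T-\eta)/2.$$
Substitute both bounds into Lemma 3. The overlap cancels, and the coefficient of $S_T$ is $\frac14+\frac1{16}-\frac12=-\frac3{16}$. ∎

We now define the estimate on $P_k$. Put $\xi_k=n\delta W_k/128$. For $j\in P_k$, let

$$b_{kj}=\tilde g_{kj},\qquad\zeta_{kj}=-\frac{\xi_kY_{kj}}{\bar v_{kj}},\qquad Y_{kj}\sim\mathrm{Poisson}\Big(\frac{h\bar v_{kj}(\tilde g_{kj}-g_j(y_k))}{\xi_k}\Big).\tag{12}$$

These coordinates are unbiased and have $\zeta_{kj}\le0$. Their noise is controlled by
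$$\Gamma_k=\sum_{i=1}^k\langle\mu_i,g(y_{i-1})-g(y_i)\rangle.$$

**Lemma 6.** *The coordinates estimated by (12) contribute at most $\frac\delta{64}\mathbb E\Gamma_T+\eta$ to $\mathbb EV$.*

**Proof.** Put $s_{kj}=(\mu_{k+1,j}-\mu_{kj})(\tilde g_{kj}-g_j(y_k))$. For $j\in P_k$, we have $\mathbb E_k(\bar v_{kj}\zeta_{kj})^2=\xi_ks_{kj}+s_{kj}^2$. Since $\sum_js_{kj}^2\le16h^2$, the squared terms contribute at most $16h/W_0\le\eta$.

Write $\tilde g_{kj}-g_j(y_k)$ as the sum of the one-step decreases since the period began. By (8), the decrease $g_j(y_{i-1})-g_j(y_i)$ receives total weight at most $2\mu_{ij}/n$. Hence $\sum_{k,j}s_{kj}\le2\Gamma_T/n$. Multiply by $\xi_k/W_k=n\delta/128$. ∎

Computing the means in (12) would cost too many calls. We instead realize the counts through planar Poisson processes.

Fix a stage, with its value $\xi$, and a period of $j$ beginning at step $r$. Take a Poisson process of intensity $1/\xi$ on the *strip*

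$$(\mu_{rj},\theta\mu_{rj}]\times(-\infty,g_j(y_r)],\tag{13}$$

independently for each stage, coordinate and period. For $k$ in both the stage and the period, let $Y_{kj}$ count the points with abscissa in $(\mu_{kj},\mu_{k+1,j}]$ and height above $g_j(y_k)$.

This region is determined by earlier estimates, lies in the strip by (8), and is disjoint from the regions of earlier steps. So $Y_{kj}$ has the conditional law (12). The trajectory depends on the points only through these counts, so we may generate any part of a strip ahead of time. A strip has

$$\omega_j=\frac{2\mu_{rj}}{n\xi}\le\bar\omega\tag{14}$$

expected points per unit of height. Lemma 2 therefore applies to these weights.

## 4. Zeroth-order Methods for Smooth DR-Submodular Maximization

### 4.1 LA-PCG based on Look-ahead

In this subsection Assumption 2 holds. **LA-PCG** is Algorithm 1 in mode LA, with
$$\delta=\sqrt\eta,\qquad n=16+\lceil(N\eta)^{-1/3}\rceil.$$
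Here $y_k=x_k$, and every coordinate is estimated by (12). We first show that the budget controls the curvature gap $C(x)=f(x)-f(0)-\langle\nabla f(x),x\rangle$.

**Lemma 7.** *For $k\le T$ and $s\in[1,\theta]$, we have $C(sx_k)\le4S_k/\delta$.*

**Proof.** For $0\le z\le x$, monotonicity and (2) give
$$\langle\nabla f(x),x\rangle\ge\langle\nabla f(x),z\rangle\ge f(x+z)-f(x)\ge f(2z)-f(x).$$
Smoothness gives $2f(z)-f(0)-f(2z)\le\|z\|^2$. Therefore
$$C(x)\le2(f(x)-f(z))+\|z\|^2.$$

Let $z_k=h\sum_{i<k}v_i|_{E_i}$. By (6) and $\delta^2=\eta$,
$$\|z_k\|^2\le h\sum_{i<k}\|v_i|_{E_i}\|^2\le S_k/\delta.$$
By (2), adding $hv_i|_{E_i}$ to both $x_i$ and $z_i$ does not increase the difference of their values. Hence
$$f(x_k)-f(z_k)\le h\sum_{i<k}\langle\nabla f(x_i),v_i|_{M_i}\rangle\le(S_k-\eta)/\delta+\iota\le S_k/\delta.$$
By (2) and concavity along non-negative directions,
$$f(sx_k)-f(sz_k)\le f(z_k+s(x_k-z_k))-f(z_k)\le s(f(x_k)-f(z_k)).$$
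Thus $C(sx_k)\le(2s+s^2)S_k/\delta$, and $s\le9/8$. ∎

Put $G_i=g(x_i)$ and $G'_i=g(\theta\mu_i)\le G_i$. For fixed $k$, let $\phi(s)=(f(sx_k)-f(0))/s$. Then
$$\phi'(s)=-C(sx_k)/s^2,\qquad h\sum_{i<k}\langle\nabla f(sx_i),v_i\rangle=\phi(s)+O(h)\quad(1\le s\le\theta).$$
These identities imply

$$\begin{aligned}\Gamma_k&=C(x_k)+O(\eta^2),\\ \sum_{i=1}^k\langle\mu_i,G'_{i-1}-G'_i\rangle&=C(\theta x_k)/\theta+O(\eta^2),\\ \sum_{i<k}\langle\mu_{i+1}-\mu_i,G_i-G'_i\rangle&=\int_1^\theta\frac{C(sx_k)}{s^2}\,ds+O(\eta^2).\end{aligned}\tag{15}$$

To see this, apply (9) to the first two sums. Then replace $\mu_i$, $G_i$ and $G'_i$ in all three by $x_i$, $\nabla f(x_i)$ and $\nabla f(\theta x_i)$. Each replacement costs $O(\eta^2)$, because $\mu_i=x_i+(1+ih)\iota\mathbf 1$, $\|\iota\mathbf 1\|\le\eta^2$, and all gradient differences have norm $O(1)$.

**Lemma 8.** *LA-PCG can be implemented with $O(dNn\ell^3)$ expected calls.*

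**Proof.** Replace each strip (13) by $N$ independent strips, one per component, with $g^t_j$ in place of $g_j$ and intensity $1/(N\xi)$. By Assumption 2, each $g^t_j$ is non-increasing. The sum of the $N$ counts therefore has the law (12).

Define the look-ahead point $\hat x_k$ by $\hat x_{kj}=\theta\mu_{rj}$, where $r$ begins the current period of $j$. Then $x_k\le\hat x_k\le\theta\mu_k$. The point $\hat x_k$ is non-decreasing and changes only when a period begins. We keep all points of the current strips above height $g^t_j(\hat x_k)$ generated, as follows.

- When a period or a stage begins, generate the required parts of the new strips directly. This takes $O(N)$ calls per period and $O(dN)$ calls per stage.
- When $\hat x_k$ changes, each continuing strip gains the band of heights $(g^t_j(\hat x_k),g^t_j(\hat x_{k-1})]$. For each $t$, draw the numbers of points in these bands by Lemma 2, with $F=f_t$ and weights $\omega_j/N$ (zero for new strips). Place each point uniformly in its band, using four calls to find the band.

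To obtain $Y_{kj}$, examine the generated points with abscissa in $(\mu_{kj},\mu_{k+1,j}]$. Two calls compare the height of such a point with $g^t_j(x_k)$, and each point is examined at most once. The expected number of calls is thus $O(dNn\ell^2)$ plus $O(\ell)$ times the expected total intensity of the generated regions.

Consider a stage with last step $k$, and truncate all periods at $k$. The total intensity generated in this stage is at most $2\Lambda/(n\xi_k)$, where
$$\Lambda=\sum_j\ \sum_{\text{periods }[r,r']\text{ of }j}\mu_{rj}(G_{rj}-G'_{r'j}).$$
First periods contribute at most $\iota\|g(0)-G'_k\|_1=O(\eta^2)$.

For a later period, let $r^-$ begin the preceding one, and omit the index $j$. For every $i\in[r^-,r)$,
$$G_r-G'_{r'}\le(G_i-G'_i)+(G'_{r^-}-G'_{r'}).$$
Average this inequality with weights $\mu_{i+1}-\mu_i$, whose sum is at least $\mu_r/(n+1)$. Since $\mu_r\le\theta\mu_{r^-}$, we obtain
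$$\mu_r(G_r-G'_{r'})\le(n+1)\sum_{i=r^-}^{r-1}(\mu_{i+1}-\mu_i)(G_i-G'_i)+\theta\sum_{i=r^-+1}^{r'}\mu_i(G'_{i-1}-G'_i).$$

Over all periods of $j$, each index occurs at most once in the first sum and twice in the second. Now (15), Lemma 7, $\theta-1=2/n$ and $n\eta^2\le S_k$ give $\Lambda=O(S_k/\delta)$. The intensity per stage is therefore $O(d\ell/(n\delta)^2)$. This is $O(dNn\ell)$, because $n^3\ge1/(N\eta)$. There are at most $\ell$ stages. ∎

**Theorem 9.** *Under Assumptions 1 and 2, LA-PCG attains (1) with $\tilde O(d(N+N^{2/3}\kappa^{1/3}))$ expected oracle calls.*

**Proof.** The estimates are admissible. Lemmas 6 and 7 and (15) give $\mathbb EV\le\mathbb ES_T/16+O(\eta)$. By Lemma 5, the additive error is $O(\eta\ell)$, which is $O(LR^2\eta\ell)$ in the original scale. Take $\eta=c/(\kappa\ln(2d\kappa))$ for a sufficiently small absolute constant $c$, and apply Lemma 8. ∎

### 4.2 DF-PCG based on Deferral

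We now drop Assumption 2. Lemma 2 then applies only to $f$, and each of its trials costs $N$ times more. We reserve it for the coordinates in $M_k$ and use sign samples on $E_k$.

**DF-PCG** is Algorithm 1 in mode DF, with
$$n=16+\lceil(N\eta^2)^{-1/5}\rceil,\qquad\delta=n^{-3/2}.$$
Since $n\le17+\eta^{-2/5}\le\eta^{-2/3}$, we have $\eta\le\delta\le\rho$.

Let $\hat y_k$ be the value of $y$ at the start of the current epoch. We compute $g(\hat y_k)$ once per epoch. Put
$$B=1+\frac2{n^2\eta},\qquad q_k=\|\bar v_k|_{E_k}\|\,\big(\|y_k-\hat y_k\|+\iota\big),\qquad\pi_k=\frac{16\ell^2Bhq_k}{W_k}.$$
As $B\le1/\eta$ and $q_k\le2$, (3) gives $\pi_k\le1$. Let $I_k$ be an independent Bernoulli variable of mean $\pi_k$, and draw one sign sample if $I_k=1$. For $j\in E_k$, set

$$b_{kj}=g_j(\hat y_k),\qquad\zeta_{kj}=\frac{hI_k}{\pi_k}\,\mathcal E_j(y_k,\hat y_k).\tag{16}$$

**Lemma 10.** *We have $\Gamma_k\le S_k/\delta$ for $k\le T$, and $h\sum_{i\le k}q_i\le BS_k$ for $k<T$.*

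**Proof.** By (9) and (6),
$$\Gamma_k\le2\iota\|g(0)-g(y_k)\|_1+h\sum_{i<k}\langle v_i|_{M_i},g(y_i)\rangle\le\eta+\frac{S_k-\eta}\delta\le\frac{S_k}\delta.$$

Within an epoch, $y$ moves only by the increments $hw_i$. Cauchy–Schwarz, (7) and (6) give
$$h\sum_{i<k}\|y_i-\hat y_i\|^2\le\frac h{n^2}\sum_{i<k}\|w_i\|^2\le\frac{\rho S_k}{n^2\eta},\qquad h\sum_{i<k}\|v_i|_{E_i}\|^2\le\frac{\delta S_k}\eta.$$
Also, $q_i\le\|v_i|_{E_i}\|\,\|y_i-\hat y_i\|+3\eta^2$. A second use of Cauchy–Schwarz yields
$$h\sum_{i\le k}q_i\le\frac{\sqrt{\delta\rho}}{n\eta}S_k+3\eta^2+2h\le BS_k,$$
because $\sqrt{\delta\rho}=2/n$ and $S_k\ge\eta$. ∎

**Lemma 11.** *DF-PCG can be implemented with $O(dNn\ell^5)$ expected calls.*

**Proof.** *Sign samples.* By Lemma 10, the probabilities $\pi_k$ sum to $O(d\ell^3B^2)$ in each stage. Since $n^5\ge1/(N\eta^2)$, we have $B^2=O(Nn)$. The expected number of sign samples is thus $O(dNn\ell^4)$.

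*Poisson counts.* Keep all points of the current strips (13) above height $g_j(y_k)$ generated. Then $Y_{kj}$ can be read without any call. A new period starts with no such points. At the start of a stage, generate them directly with $O(dN)$ calls.

On passing from $y_{k-1}$ to $y_k$, generate the new bands by Lemma 2, with $F=f$ and the weights (14) of step $k-1$. Only the abscissas of the new points are needed, and these are uniform. In a stage with last step $k$, the means sum to at most
$$\frac{2\Gamma_{k+1}}{n\xi_k}=O\Big(\frac{d\ell}{(n\delta)^2}\Big)=O(dn\ell),$$
by Lemma 10 and $S_{k+1}\le2S_k$. There are therefore $O(dn\ell^2)$ trials in expectation, each costing $O(N\ell)$ calls.

*Locating the trials.* We must avoid evaluating the trial mean $\lambda_k=2(\Phi(y_{k-1})-\Phi(y_k)+h)$ at every step. Take a unit-rate Poisson process on the half-line. Assign consecutive intervals of lengths $\lambda_1,\lambda_2,\dots$ to the steps, and let the points in the $k$th interval be the trials of step $k$. Fix this process and all other random choices in advance. The algorithm is then a deterministic run, which we compute in blocks.

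Call a step *special* if it has a trial, begins a period, stage or epoch, or sets some $\gamma_j$. From a correctly computed step $k_0$, continue tentatively as if there were no further trials. Stop on reaching step $T$, on reaching a step that is special for another reason, or after $N$ sign samples. This uses $O(N)$ calls.

The weights are constant in this block, so
$$\sum_{i=k_0+1}^k\lambda_i=2\big(\Phi(y_{k_0})-\Phi(y_k)+(k-k_0)h\big).$$
This sum increases with $k$ by Lemma 2, and it can be evaluated with $O(N)$ calls. Bisection therefore finds the first step of the block that has a trial, or shows that there is none, with $O(N\log T)$ calls. The tentative run agrees with the true run until that trial. We keep this part and discard the rest.

Every block except the last ends at a special step of the true run or contains $N$ of its sign samples. The expected number of blocks is thus $O(dn\ell^4)$, and each costs $O(N\ell)$ calls. Line 1 and the vectors $g(\hat y_k)$ add $O(dNn\ell)$ calls. ∎

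**Theorem 12.** *Under Assumption 1, DF-PCG attains (1) with $\tilde O(d(N+N^{4/5}\kappa^{2/5}))$ expected oracle calls.*

**Proof.** When $E_k\neq\emptyset$, Lemma 1 gives
$$\Big(\sum_{j\in E_k}(\bar v_{kj}\zeta_{kj})^2\Big)^{1/2}\le I_k\frac{h\ell q_k}{\pi_k}=I_k\frac{W_k}{16\ell B}.$$
Together with the bias bound in Lemma 1, this shows that the estimates are admissible. It also shows that the coordinates in $E_k$ contribute at most $\mathbb E\sum_khq_k/(16B)$ to $\mathbb EV$. Lemmas 6 and 10 now give
$$\mathbb EV\le\Big(\frac1{16}+\frac1{64}\Big)\mathbb ES_T+\eta.$$
By Lemma 5, the additive error is at most $21\eta\ell$. Choose $\eta$ as in Theorem 9 and apply Lemma 11. ∎

**Corollary 13.** *Under Assumption 1, guarantee (1) can be attained with*
$$\tilde O\Big(d\big(N+\min\{N^{4/5}\kappa^{2/5},\,N\kappa^{1/3}\}\big)\Big)$$
*expected oracle calls.*

**Proof.** The first term of the minimum comes from Theorem 12. For the second, apply Theorem 9 to $f$ as a single component, at a cost of $N$ calls per value. ∎

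## 5. Necessity of the Additive Term

The following argument is the usual one for adaptive Gaussian measurements (Arias-Castro et al., 2013).

**Proposition 14.** *Let $d\ge5$, let $\mathcal X$ be the standard simplex, and let $L,\epsilon>0$. Suppose an algorithm attains (1) with at most $Q$ expected calls on every instance satisfying Assumption 1. Then $Q=\Omega(dN/\log d)$.*

**Proof.** Put $\beta=\sqrt{2\ln(20d)}$. Take $J$ uniform in $[d]$ and independent standard Gaussian vectors $Z_t$. Define
$$f_t(x)=\epsilon\langle c_t,x\rangle,\qquad c_t=\beta\mathbf 1+\sqrt N\,Z_t+20\beta e_J.$$
With probability at least $0.9$, we have $\|N^{-1/2}\sum_tZ_t\|_\infty\le\beta$. On this event Assumption 1 holds, $\mathrm{OPT}\ge20\beta\epsilon$, and $f(x)\le2\beta\epsilon+20\beta\epsilon x_J$ on $\mathcal X$. So (1) forces the output to satisfy $\mathbb Ex_J\ge1/2$.

Stop the algorithm, with an arbitrary feasible output, if it requests more than $20Q$ calls. By Markov's inequality, the stopped algorithm has $\mathbb Ex_J\ge0.9\cdot0.45>0.4$ over the random instance. In the null model, where the term $20\beta e_J$ is removed, $\mathbb Ex_J=1/d\le0.2$. By Pinsker's inequality, the relative entropy of the null transcript with respect to the planted one, averaged over $J$, is at least $0.08$.

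Orthonormalize the queries to each component. An informative call then reveals $\langle c_t,w\rangle$ for a unit vector $w$ orthogonal to the earlier queries to $f_t$. Given the past, this answer is Gaussian with variance $N$, and planting shifts its mean by $20\beta w_J$. The average of $w_J^2$ over $J$ is $1/d$. By the chain rule, the averaged relative entropy is at most $20Q(20\beta)^2/(2Nd)$. Comparing the two bounds proves the claim. ∎

## 6. Conclusion

For smooth finite-sum DR-submodular maximization, we reduced the accuracy-dependent part of the zeroth-order oracle complexity from $dN^{2/3}\epsilon^{-2}$ to $\tilde O(dN^{4/5}\epsilon^{-2/5})$ and removed the loss in the ratio $1-e^{-1}$. With DR-submodular components, this part falls to $\tilde O(dN^{2/3}\epsilon^{-1/3})$.

Our lower bound matches only for general components and $\kappa\le\sqrt N$. We do not determine the optimal joint dependence on $N$ and $\kappa$ outside that range. It would also be useful to reach the same oracle counts with fewer subproblems, and to extend them to non-smooth up-concave objectives.

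## Appendix A. Proofs of Lemmas in Section 2

### A.1 Proof of Lemma 1

Choose $t\in[N]$ and $\sigma\in\{-1,1\}^d$ uniformly and independently. Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\sigma$. Let $\chi$ be the number
$$u^{-1}\big(f_t(y+u\sigma^+)-f_t(y+u\sigma^-)-f_t(y'+u\sigma^+)+f_t(y'+u\sigma^-)\big)$$
clipped to $[-\ell\Delta,\ell\Delta]$, and return $\mathcal E=\chi\sigma$.

Put $Z=\langle g^t(y)-g^t(y'),\sigma\rangle$, so that $\mathbb E[Z\sigma]=g(y)-g(y')$. By (5),
$$|\chi-Z|\le4ud+(|Z|-\ell\Delta)_+.$$
Since $\|g^t(y)-g^t(y')\|\le\Delta\le2$, Hoeffding's inequality gives
$$\mathbb E(|Z|-\ell\Delta)_+\le\int_{\ell\Delta}^\infty2e^{-s^2/(2\Delta^2)}\,ds\le e^{-\ell}.$$
The bias is therefore at most $\sqrt d\,(4ud+e^{-\ell})\le\eta$. ∎

### A.2 Proof of Lemma 2

DR-submodularity gives $m\ge0$. For non-empty $J\subseteq[d]$, define $\Phi_J$ as $\Phi$ with $\omega|_J$ in place of $\omega$. The number
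$$\hat m(J)=\Phi_J(y)-\Phi_J(y')+|J|h/d$$
costs four values of $F$. By (5) and (3), it differs from $\sum_{j\in J}(m_j+h/d)$ by at most $2\bar\omega ud\le h/(4d^2)$. Its relative error is thus at most $\tau=1/(4d)$. Since $\lambda=2\hat m([d])$, this proves the bounds on $\lambda$.

Fix a balanced binary tree on $[d]$, of depth $D=\lceil\log_2d\rceil\le d-1$. A trial descends from the root, choosing each child with probability proportional to its value of $\hat m$. It reaches leaf $j$ with a probability $s_j$, which it computes along the way. We have
$$\lambda s_j\ge2(1-\tau)\Big(\frac{1-\tau}{1+\tau}\Big)^Dm_j\ge2\big(1-(2D+1)\tau\big)m_j\ge m_j.$$

At the leaf, compute $m_j$ exactly and accept with probability $m_j/(\lambda s_j)$. A trial is then accepted at $j$ with probability $m_j/\lambda$. By Poisson splitting, the numbers of accepted trials at the leaves are independent Poisson variables with means $m_j$. Each trial uses $O(D+1)=O(\ell)$ values of $F$. ∎
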